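# A short proof of the improved rate for Locally Differentially Private Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Improved rate for Locally Differentially Private Linear Bandits* states that stochastic linear contextual bandits can be learned under $(\epsilon,\delta)$-local differential privacy with regret $\tilde O\big(\min\{\sqrt d\,T^{3/4}/\epsilon,\ \sqrt{dT}/(\epsilon\lambda_{min})\}\big)$, with high probability. We give a short, self-contained proof of this guarantee. The proof uses a different algorithm and yields the stronger bound $\tilde O(d\sqrt T/\epsilon)$ for arbitrary decision sets, from which both rates follow at once. It needs no online learner, confidence set, eigenvalue condition or model selection.

## 1 Introduction

In a linear contextual bandit, $T$ users arrive one at a time. The context of user $t$ determines a decision set $D_t\subset\mathbb R^d$. The user plays some $x_t\in D_t$ and collects a reward with mean $\langle x_t,\theta^\star\rangle$, where $\theta^\star$ is unknown. Performance is measured by

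$$Regret_T=\sum_{t=1}^T\Big[\max_{x\in D_t}\langle x,\theta^\star\rangle-\langle x_t,\theta^\star\rangle\Big].$$

Contexts, actions and rewards are personal data. In the local model of privacy they stay with the user, and the server sees only a randomized message.

**Definition 1.1.** (Local Differential Privacy) A protocol is $(\epsilon,\delta)$-LDP if, given any earlier messages, each user's message $M$ satisfies $P[M(z)\in E]\le e^\epsilon P[M(z')\in E]+\delta$ for all events $E$ and all values $z,z'$ of that user's data.

Zheng et al. (2020) obtained regret $\tilde O((dT)^{3/4}/\sqrt\epsilon)$ in this model. The main theorem of the paper named above (Anonymous, Theorem 3.2 and Corollary 3.6), which we call the source paper, gives an LDP algorithm with

$$Regret_T\le\tilde O\left(\min\left\{\frac{\sqrt d\,T^{3/4}}{\epsilon},\ \frac{\sqrt{dT}}{\epsilon\lambda_{min}}\right\}\right)\qquad\text{whenever }\ \mathbb E[x_tx_t^\top]\succeq\lambda_{min}I,\ \ \lambda_{min}\ge0.\tag{1}$$

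Its argument combines an online-to-confidence-set conversion, the universal online learner Maler, a non-convex loss and ten concentration events. The best other general bound we know is $\tilde O(d^{3/2}\sqrt T/\epsilon)$ (Chen & Rakhlin, 2025). It rests on the theory of the decision-estimation coefficient, and it is below the first rate in (1) only for $T\ge d^4$. This leaves a question:

*Is there one short argument that gives all of (1)?*

**Contributions.** We give such an argument. Three lemmas and an induction prove regret $\tilde O(d\sqrt T/\epsilon)$, which implies (1) and also the source paper's result for unknown $\lambda_{min}$. We prove the guarantee for a new algorithm. We make no claim about the source paper's own algorithm, or about running time (see Section 3.2).

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $h_D(\theta)=\max_{x\in D}\langle x,\theta\rangle$. The failure probability is $\alpha\in(0,1)$, and $\tilde O$ hides logarithms of $d,T,1/\alpha,1/\delta$.

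**Assumption:** As in the source paper, the sets $D_t$ are identically distributed, and each is independent of the past. They are compact subsets of the unit ball, possibly infinite. We have $\|\theta^\star\|\le1$. The reward $y_t$ lies in $[-1,1]$ and has mean $\langle x_t,\theta^\star\rangle$ given everything that precedes it.

We take $0<\delta<1$ and $0<\epsilon\le1$. The source paper's noise calibration presupposes this range, and (1) cannot hold as $\epsilon\to\infty$. For larger $\epsilon$, replace it by $1$ throughout.

Besides Brouwer's fixed-point theorem, we use three textbook facts.

- **Gaussian mechanism** (Dwork & Roth, 2014, Theorem A.1). Suppose a statistic has range of Euclidean diameter at most $\kappa$, and $\epsilon'<1$. Adding $N(0,\sigma^2I)$ with $\sigma>\kappa\sqrt{2\log(1.25/\delta)}/\epsilon'$ makes it $(\epsilon',\delta)$-LDP.
- **Gaussian concentration** (Boucheron et al., 2013; Davidson & Szarek, 2001). If $g$ is standard Gaussian and $p$ is 1-Lipschitz, then $\mathbb Ee^{s(p(g)-\mathbb Ep(g))}\le e^{s^2/2}$ for all real $s$. A $d\times d$ matrix $Z$ with independent $N(0,1)$ entries satisfies $P[\|Z\|>2\sqrt d+s]\le e^{-s^2/2}$ for $s\ge0$.
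- **Azuma–Hoeffding.** A sum of $n$ martingale differences, each conditionally sub-Gaussian with variance proxy $\kappa^2$, exceeds $s$ in absolute value with probability at most $2e^{-s^2/(2n\kappa^2)}$.

Throughout, $C\ge3$ is a sufficiently large absolute constant, and

$$L=\log(8dT/\alpha),\qquad J=\lceil\log_4(2d)\rceil,\qquad\sigma=13\sqrt{\log(2/\delta)}/\epsilon .$$

Thus $L\ge2$, $1\le J\le L$ and $2^J\ge\sqrt d$. The index $j$ runs over $0,\dots,J$.

## 3 Perturbed Greedy under LDP

We first describe the idea. A user draws a standard Gaussian $u$ and plays greedily for $\theta+\beta V^{-1}u$, where $\theta$ is the current estimate. Since $\mathbb E[yu]=\mathbb E[ux^\top]\theta^\star$, the server can add noisy copies of $\mathbb E[ux^\top]$ to $V$ and estimate $\theta^\star$ by $V^{-1}\sum yu$. The random error of this estimate has the same shape as the perturbation, and the cost of the perturbation is paid for by the growth of $\log\det V$.

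What remains is the bias caused by the noise in $V$. In directions where the smoothed function $h_D$ is strongly curved, the user's own data removes this bias. In flatter directions $\mathbb E[ux^\top]$ is small, so it can be amplified before noise is added. Each user therefore splits $\mathbb R^d$ by curvature into $J+1$ scales, and amplifies scale $j$ by $2^j$.

**Lemma 3.1.** *(Splitting) Fix $D$, $\theta\in\mathbb R^d$, $\beta>0$ and invertible matrices $V_0,\dots,V_J$. There are matrices $W_j\succeq0$ with $\sum_jW_j=I$ and the following property. Let $u_0,\dots,u_J$ be independent $N(0,I_d)$ vectors, and put*

$$v=\beta\sum_j2^jW_jV_j^{-1}u_j,\qquad x=\arg\max_{x'\in D}\langle x',\theta+v\rangle,\tag{2}$$

$$\tau=\mathbb E\langle x,v\rangle,\qquad N_j=2^j\,\mathbb E[u_jx^\top],\qquad G_j=V_j^\top N_j.$$

*Then:*

- *(a) $\sum_j\|N_j\|_F^2\le5$;*
- *(b) $0\le\tau\le\beta\sum_j\operatorname{tr}(N_jV_j^{-1})$;*
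- *(c) every $G_j$ is symmetric positive semidefinite, and $\beta W_j^2\preceq4\tau G_j$ for $j<J$.*

*Proof.* Write $A_j=\beta2^jV_j^{-1}$, and first take any $W_j\succeq0$ summing to $I$. The covariance $\Sigma=\sum_jW_jA_jA_j^\top W_j$ of $v$ is nonsingular, because the $W_j$ have no common null vector. Hence $\Phi(m)=\mathbb Eh_D(m+v)$ is smooth and convex, and $H=\nabla^2\Phi(\theta)\succeq0$ depends continuously on $(W_j)$.

Almost surely $x=\nabla h_D(\theta+v)$. Shifting $u_j$ by a vector $a$ therefore gives $\nabla\Phi(\theta+W_jA_ja)=\mathbb E[x\,e^{\langle u_j,a\rangle-\|a\|^2/2}]$. Differentiating at $a=0$ yields Stein's identity, and with it a formula for $\tau$:

$$\mathbb E[u_jx^\top]=A_j^\top W_jH,\qquad\tau=\sum_j\operatorname{tr}(A_j^\top W_jHW_jA_j)=\operatorname{tr}(H\Sigma).\tag{3}$$

Let $w_j:[0,\infty)\to[0,1]$ equal $1$ at $4^{-j}$ and $0$ at the other points of $\{1,4^{-1},\dots,4^{-J}\}$. Extend it linearly between consecutive points and by constants outside $[4^{-J},1]$. Then $\sum_jw_j=1$. On the support of $w_j$ we have $s\le4^{1-j}$ if $j>0$, and $s\ge4^{-j-1}$ if $j<J$.

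Apply these functions to the eigenvalues of $\tau H$. The map $(W_j)\mapsto(w_j(\tau H))$ is a continuous self-map of the compact convex set $\{W_j\succeq0,\ \sum_jW_j=I\}$. By Brouwer's theorem we may choose

$$W_j=w_j(\tau H)\quad\text{for all }j.$$

Each $W_j$ now commutes with $H$, so the matrix inequalities below can be checked on eigenvalues.

(a) For $j>0$ we have $4^j\tau W_j^2H^2\preceq4W_j^2H$. By (3), $\tau\sum_{j>0}\|N_j\|_F^2\le4\tau$. If $\tau=0$, then $H=0$ and all $N_j$ vanish. Finally, Bessel's inequality gives $\|N_0\|_F^2\le\mathbb E\|x\|^2\le1$.

(b) We have $\beta\operatorname{tr}(N_jV_j^{-1})=\operatorname{tr}(A_j^\top W_jHA_j)$ and $W_jH\succeq W_jHW_j\succeq0$. Sum over $j$ and use (3).

(c) We have $G_j=\beta4^jW_jH\succeq0$. For $j<J$, $W_j^2\preceq W_j\preceq4^{j+1}\tau W_jH$. □

To make all choices measurable, take the lexicographically smallest fixed point and maximizer.

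---

**Algorithm 1** Private Perturbed Greedy

Set $\theta_0(D)=0$ for all $D$. Run phases $k=0,1,\dots$ until $T$ users have been served.

1. Set $n=2^k$, $\ \Lambda=C\sigma\sqrt{dnL}$, $\ \beta=32\Lambda/\sqrt d$ and $V_{1,j}=\Lambda I$.
2. Number the rounds of the phase $t=1,\dots,n$. For any set $D$, let $W_{t,j}(D)$, $\tau_t(D)$, $N_{t,j}(D)$, $G_{t,j}(D)$ come from Lemma 3.1 applied to $D$, $\theta_k(D)$, $\beta$ and $(V_{t,j})_j$.
   - **User $t$:** Draw a standard Gaussian $u_t=(u_{t,j})_j$, play the action $x_t$ given by (2) for $D=D_t$, and observe $y_t$. Draw $\tilde y_t\in\{-\sigma,\sigma\}$ with mean $y_t$. Send $u_t$, $\tilde y_t$ and the matrices $X_{t,j}=N_{t,j}(D_t)+\sigma Z_{t,j}$, where the $Z_{t,j}$ have fresh independent $N(0,1)$ entries.
   - **Server:** Publish $V_{t+1,j}=V_{t,j}+X_{t,j}$.
3. Publish $\hat\theta_j=2^jV_{n+1,j}^{-1}\sum_t\tilde y_tu_{t,j}$. This defines the next estimate,
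$$\theta_{k+1}(D)=\frac1n\sum_{t=1}^n\sum_jW_{t,j}(D)\,\hat\theta_j.$$

---

The estimate depends on the decision set, and each user evaluates it locally from the public record. The matrices $V_{t,j}$ need not be symmetric. They are almost surely invertible because the noise has a density.

**Theorem 3.2.** *(Privacy guarantee) Algorithm 1 is $(\epsilon,\delta)$-LDP.*

*Proof.* The vector $u_t$ is drawn without reference to the data, so we may fix it. By Lemma 3.1(a), the range of $(N_{t,j}(D))_j$ has diameter at most $2\sqrt5$. Hence $(X_{t,j})_j$ is $(\epsilon/2,\delta)$-LDP. The two values of $\tilde y_t$ have probabilities $(1\pm y_t/\sigma)/2$, and changing the data changes these by a factor of at most $(\sigma+1)/(\sigma-1)\le e^{\epsilon/2}$. The two releases use independent noise, so their privacy parameters add. □

For the regret analysis we let the last phase run to completion, which can only add regret. Every phase has $n\le T$. Fix a phase $k$ and condition on all earlier phases.

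We write $\mathbb E_D$, or a bar, for the average over a fresh decision set $D$ with everything else held fixed. In particular, $\bar N_{t,j}$ is the conditional mean of $X_{t,j}$ given the past.

**Lemma 3.3.** *(Good event) Fix $j$, drop it from the notation, and put $V=V_{n+1}$. With probability at least $1-e^{-L}$:*

- *(a) $\|V-\sum_tN_t(D_t)\|\le2\Lambda$;*
- *(b) $V_t^\top V_t\preceq4V^\top V$ for all $t$, and $\sum_t\bar G_t\preceq2V^\top V$;*
- *(c) $\sum_t\operatorname{tr}(\bar N_tV_t^{-1})\le dL$.*

*Proof.* Let $B_t$ be predictable matrices with $\|B_t\|_F\le1$. Since $\|N_t\|_F\le\sqrt5\le\sigma$, the variables $\operatorname{tr}((X_t-\bar N_t)B_t)$ are martingale differences with variance proxy $2\sigma^2$. Their sum over a given interval is at most $\Lambda/4$ in absolute value, except with probability $2e^{-C^2dL/64}$. We require this for all intervals and for

$$B_t=\frac{V_t^{-1}}{\max\{\|V_t^{-1}\|_F,\ 2\sqrt d/\Lambda\}}\qquad\text{and}\qquad B_t=\frac{b\,(V_tb)^\top}{\|V_tb\|},\tag{4}$$

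where $b$ ranges over a $\frac1{128n}$-net of the unit sphere with at most $(257n)^d$ points. We also require $\|\sigma\sum_tZ_t\|\le\Lambda$ and $\|X_t\|\le\Lambda/(4\sqrt n)$ for all $t$. For large $C$, a union bound gives all of this with probability $1-e^{-L}$. Part (a) follows, and so does $\|V_t\|\le2\Lambda\sqrt n$.

(b) Let $b$ be a net point. Projecting $V_{t+1}b$ onto the direction of $V_tb$ gives $\|V_{t+1}b\|\ge\|V_tb\|+b^\top V_t^\top X_tb/\|V_tb\|$. Since $V_t^\top\bar N_t=\bar G_t$, the second choice in (4) gives, for $s\le t$,

$$\|V_tb\|\ge\|V_sb\|+\sum_{i=s}^{t-1}\frac{b^\top\bar G_ib}{\|V_ib\|}-\frac\Lambda4 .$$

The summands are nonnegative. Taking $s=1$, then $t=n+1$, then both, we obtain

$$\|V_tb\|\ge\tfrac34\Lambda,\qquad\|V_sb\|\le\tfrac43\|Vb\|,\qquad\sum_ib^\top\bar G_ib\le\tfrac43\|Vb\|^2 .$$

So the quadratic forms of the three matrices

$$V_t^\top V_t-\tfrac14\Lambda^2I,\qquad4V^\top V-V_t^\top V_t,\qquad2V^\top V-\sum_i\bar G_i$$

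are at least $\Lambda^2/4$ on the net. Each matrix has norm at most $16n\Lambda^2$, so moving a unit vector to its nearest net point changes the form by at most $\Lambda^2/4$. All three matrices are therefore positive semidefinite. This proves (b), and also $\|V_t^{-1}\|\le2/\Lambda$.

(c) Put $Y_t=X_tV_t^{-1}$, so that $V_{t+1}=(I+Y_t)V_t$ and $\|Y_t\|\le1/(2\sqrt n)$. The power series of the logarithm gives $\log\det(I+Y_t)\ge\operatorname{tr}Y_t-d\|Y_t\|^2$. Hence

$$\sum_t\operatorname{tr}Y_t\le\log\det(V/\Lambda)+d/4\le d\log(2\sqrt n)+d/4 .$$

By the first choice in (4), replacing $X_t$ by $\bar N_t$ changes the left side by at most $\sqrt d/2$. The total is at most $dL$. □

Let $\mathcal E_k$ be the event that the conclusions of Lemma 3.3 hold for every $j$. On this event, Lemma 3.1(b) gives

$$\frac1n\sum_t\bar\tau_t\le\gamma_k:=\frac{(J+1)\beta dL}{n}.\tag{5}$$

We measure estimation error with the function

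$$f_D(v)=h_D(\theta_k(D)+v)+h_D(\theta_k(D)-v)-2h_D(\theta_k(D)).$$

It is nonnegative, convex and 2-Lipschitz. The perturbation $v$ in (2) is symmetric and satisfies $h_D(\theta+v)\le h_D(\theta)+\langle x,v\rangle$. So the round-$t$ perturbation for the set $D$ obeys

$$\mathbb Ef_D(v)\le2\tau_t(D).\tag{6}$$

**Lemma 3.4.** *(Estimation error) Given $\mathcal E_k$, with probability at least $1-e^{-L}$,*

$$\mathbb E_Df_D\big(4(\theta_{k+1}(D)-\theta^\star)\big)\le22\gamma_k .$$

*Proof.* Condition on all $D_t$ and $Z_{t,j}$ of the phase. These determine the matrices $V_{t,j}$ and the event $\mathcal E_k$, because the updates use neither $u_t$ nor $y_t$. Now $x_t$ is a function of $u_t$, and $\tilde y_t$ takes two values with conditional mean $\langle x_t,\theta^\star\rangle$. So the pairs $(u_t,\tilde y_t)$ are independent, and $2^j\,\mathbb E[\tilde y_tu_{t,j}]=N_{t,j}(D_t)\theta^\star$.

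Put $V_j=V_{n+1,j}$ and

$$\xi=\sum_t\big(\tilde y_tu_t-\mathbb E[\tilde y_tu_t]\big)\in\mathbb R^{(J+1)d},\qquad r_j=\Big(V_j-\sum_tN_{t,j}(D_t)\Big)\theta^\star.$$

Then $\hat\theta_j-\theta^\star=V_j^{-1}(2^j\xi_j-r_j)$, and $\|r_j\|\le2\Lambda$ by Lemma 3.3(a). We group $r_J$ with the noise by setting $\zeta=(\xi_0,\dots,\xi_{J-1},\ \xi_J-2^{-J}r_J)/\beta$. This gives $\theta_{k+1}(D)-\theta^\star=Q_D\zeta-e_D$, where

$$Q_Dg=\frac\beta n\sum_t\sum_j2^jW_{t,j}(D)V_j^{-1}g_j,\qquad e_D=\frac1n\sum_t\sum_{j<J}W_{t,j}(D)V_j^{-1}r_j .$$

**Bounding the bias $e_D$.** Fix $j<J$ and let $b=V_j^{-1}r_j$. By Lemma 3.3(b), $\sum_tb^\top\bar G_{t,j}b\le2\|r_j\|^2\le8\Lambda^2$. Lemma 3.1(c), Cauchy–Schwarz and (5) give

$$\frac1n\sum_t\mathbb E_D\|W_{t,j}b\|\le\frac1n\sum_t\mathbb E_D\sqrt{\frac{4\tau_t\,b^\top G_{t,j}b}{\beta}}\le\sqrt{\frac{32\gamma_k\Lambda^2}{\beta n}}=\frac{\gamma_k}{\sqrt{32(J+1)L}} .$$

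Summing over $j<J$ and using $J\le L$, we get $\mathbb E_D\|e_D\|\le\gamma_k/4$.

**Bounding the noise $Q_D\zeta$.** Let $g$ be standard Gaussian. The vector $Q_Dg/2$ is an average of $n$ centered Gaussian vectors. By Lemma 3.3(b), the covariance of the $t$-th is dominated by that of the round-$t$ perturbation for $D$. The mean of a convex function increases with the covariance, so convexity, (6) and (5) give $\mathbb E_g\mathbb E_Df_D(Q_Dg/2)\le2\gamma_k$. By Markov's inequality, the closed convex set

$$S=\{z:\ \mathbb E_Df_D(Q_Dz/2)\le20\gamma_k\}$$

has Gaussian measure at least $0.9$. It contains the unit ball, since otherwise it would lie in a half-space of measure at most $P[N(0,1)\le1]<0.9$. Its gauge $p(z)=\inf\{s>0:z\in sS\}$ is thus sublinear and 1-Lipschitz. Also $\mathbb Ep(g)\le2$, since otherwise concentration would give $P[p(g)\le1]\le e^{-1/2}<0.9$.

To compare $\xi$ with $g$, take independent uniform signs $\chi_t$. Because $|\tilde y_t|=\sigma$, the sum $\sum_t\chi_t\tilde y_tu_t$ has exactly the law of $\sigma\sqrt n\,g$. Let $(u'_t,\tilde y'_t)$ be independent copies of $(u_t,\tilde y_t)$. For every convex $\psi$, symmetrization gives

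$$\mathbb E\psi(\xi)\le\mathbb E\psi\Big(\sum_t\chi_t(\tilde y_tu_t-\tilde y_t'u_t')\Big)\le\mathbb E\psi\Big(2\sum_t\chi_t\tilde y_tu_t\Big)=\mathbb E\psi(2\sigma\sqrt n\,g).$$

In particular, $\mathbb E\exp\big(s\,p(\xi)/(2\sigma\sqrt n)\big)\le e^{2s+s^2/2}$ for $s\ge0$. So with probability $1-e^{-L}$,

$$p(\xi)\le2\sigma\sqrt n\,(2+\sqrt{2L})\le\beta/16 .$$

We also have $\|2^{-J}r_J\|\le2\Lambda/\sqrt d=\beta/16$. Hence $p(\zeta)\le1/8$, so $8\zeta\in S$, which says that $\mathbb E_Df_D(4Q_D\zeta)\le20\gamma_k$.

Since $f_D$ is 2-Lipschitz, the bias adds at most $8\,\mathbb E_D\|e_D\|\le2\gamma_k$. □

**Theorem 3.5.** *(Utility guarantee) With probability at least $1-\alpha$, Algorithm 1 satisfies*

$$Regret_T\le O\left(\frac{d\sqrt{T\log(2/\delta)}}{\epsilon}\,\log^{5/2}\frac{8dT}{\alpha}\right).$$

*Proof.* Assume that $\mathcal E_k$ and the conclusion of Lemma 3.4 hold in every phase. This fails with probability at most $T(J+2)e^{-L}\le\alpha/2$.

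Fix $D$ and write $\theta_k=\theta_k(D)$. Define the true gap $\Delta(x)=h_D(\theta^\star)-\langle x,\theta^\star\rangle$, the estimated gap $\Delta_k(x)=h_D(\theta_k)-\langle x,\theta_k\rangle$, and

$$\Gamma_k=\max_{x,x'\in D}\Big[\langle x-x',\theta_k-\theta^\star\rangle-\tfrac12\Delta(x)-\tfrac12\Delta(x')\Big].$$

We have $\Delta_k(x)=\max_{x'}[\langle x'-x,\theta_k-\theta^\star\rangle+\Delta(x)-\Delta(x')]$. Taking an optimal action $x'$ for the lower bound, we obtain

$$\tfrac12\Delta(x)-\Gamma_k\le\Delta_k(x)\le\tfrac32\Delta(x)+\Gamma_k.\tag{7}$$

Also $f_D(v)=\max_{x,x'}[\langle x-x',v\rangle-\Delta_k(x)-\Delta_k(x')]$. Inserting the upper bound of (7) gives

$$\Gamma_{k+1}\le\tfrac12\Gamma_k+\tfrac14f_D\big(4(\theta_{k+1}-\theta^\star)\big).$$

Averaging over $D$ yields $\bar\Gamma_{k+1}\le\frac12\bar\Gamma_k+5.5\gamma_k$. Since $\bar\Gamma_0\le2\le\gamma_0$ and $\gamma_{k+1}=\gamma_k/\sqrt2$, induction gives $\bar\Gamma_k\le30\gamma_k$.

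Let $x^\circ$ maximize $\langle\cdot,\theta_k\rangle$ on $D$. The action $x$ in (2) satisfies $\Delta_k(x)\le\langle x-x^\circ,v\rangle$, and the right side has mean $\tau_t(D)$. By (7), the expected regret of round $t$ given the past is at most $2\bar\tau_t+2\bar\Gamma_k$. By (5), these conditional means sum to at most

$$62\sum_{k:\,2^k\le T}2^k\gamma_k=O\big(\sigma dL^{5/2}\sqrt T\big).$$

The regret of each round lies in $[0,2]$. By Azuma–Hoeffding, with probability $1-\alpha/2$ the realized regret exceeds the sum of its conditional means by at most $O(\sqrt{TL})$. □

### 3.1 The $\tilde O(\sqrt d\,T^{3/4})$ and $\tilde O(\sqrt{dT}/\lambda_{min})$ regret bounds

**Corollary 3.6.** *Algorithm 1 is $(\epsilon,\delta)$-LDP. For any $\lambda_{min}\ge0$ with $\mathbb E[x_tx_t^\top]\succeq\lambda_{min}I$, it satisfies, with probability at least $1-\alpha$,*

$$Regret_T\le\tilde O\left(\min\left\{\frac{\sqrt d\,T^{3/4}}{\sqrt\epsilon},\ \frac{\sqrt{dT}}{\epsilon\sqrt{\lambda_{min}}}\right\}\right).$$

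*In particular, (1) holds.*

*Proof.* The regret is at most $2T$ and at most $\tilde O(d\sqrt T/\epsilon)$. It is therefore at most their geometric mean, which is the first bound. Taking traces gives $d\lambda_{min}\le\mathbb E\|x_t\|^2\le1$, whichever policy generates $x_t$. Hence $d\le\sqrt{d/\lambda_{min}}$, which gives the second bound. Finally, (1) follows because $\epsilon\le1$ and $\lambda_{min}\le1$. □

### 3.2 Comparisons with previous results

**The source paper.** We use none of its lemmas. Two steps in its argument also appear to need repair, which is one reason for changing the algorithm.

- Its event $\mathcal E_1$ bounds the norm of an $N(0,\sigma^2I_d)$ vector by $\sigma\sqrt{2\log(2T/\alpha)}$. That norm is of order $\sigma\sqrt d$, so the dependence on $d$ is affected.
- Its Theorem C.2 treats $\theta^\star$ as the minimizer of the expected loss. When the features receive the extra perturbation used in the ill-conditioned case, that loss acquires a ridge term and its minimizer moves.

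**Other locally private bounds.** Han et al. (2021) obtain $\sqrt T$ regret for greedy play under a diversity condition. Without such a condition, Li et al. (2024) obtain $\log^d(T)\sqrt T/\epsilon$, and Chen et al. (2025) obtain $\tilde O(d^{5/2}\sqrt T/\epsilon)$ with an efficient algorithm. For i.i.d. contexts and $(\epsilon,\delta)$-LDP, Theorem 3.5 improves the bound of Chen & Rakhlin (2025) by a factor $\sqrt d$. Up to logarithms, it has the order of the $\Omega(d\sqrt T/\epsilon)$ lower bound that they state for pure LDP.

**Borrowed ideas.**

- Greedy play under a Gaussian perturbation comes from linear Thompson sampling (Agrawal & Goyal, 2013). Identity (3) is that of Stein (1981), used as in Abernethy et al. (2014).
- Controlling a gap-weighted Gaussian width in phases follows Wagenmaker et al. (2021). The induction between true and estimated gaps resembles that of Simchi-Levi & Xu (2022).
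- The preprint arXiv:2612.40460 has a closely related outline for non-private bandits. It perturbs a fixed objective in stages, compares the estimation error with a Gaussian, and reduces regret to the alignment between perturbations and actions.
- The determinant argument is a nonsymmetric relative of the elliptical potential (Abbasi-Yadkori et al., 2011), guided by the determinant maximization of Lewis (1979).
- Normalizing contributions by the current matrix to limit sensitivity appears in Chen et al. (2025) and, for joint privacy, in Zhou (2026). Li et al. (2024) use a layered private regression.

We have not seen the curvature splitting of Lemma 3.1 elsewhere.

## 4 Unknown minimum eigenvalue

For unknown $\lambda_{min}$, the source paper adds a model-selection layer. Its Theorem 4.1 gives $\tilde O(\sqrt{dT}/(\epsilon\lambda_{min}^2))$ when $\lambda_{min}\ge T^{-1/8}$, and $\tilde O(\sqrt d\,T^{5/6}+\sqrt d\,T^{17/24}/\epsilon)$ otherwise.

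Algorithm 1 never uses $\lambda_{min}$, so both bounds follow from Corollary 3.6. The first uses $\lambda_{min}\le1$. The second uses $2T^{3/4}/\sqrt\epsilon\le T^{5/6}+T^{2/3}/\epsilon$ and $2/3<17/24$.

## 5 Conclusions

A single bound, $\tilde O(d\sqrt T/\epsilon)$, gives the worst-case, well-conditioned and adaptive guarantees of the source paper. The price is computational. Messages contain $O(d^2\log(2d))$ numbers, users read the whole public record, and we do not know how to find the fixed point of Lemma 3.1 in polynomial time. The proof also relies on i.i.d. contexts, since one phase is used to predict averages in the next. We leave open whether the same rate can be reached efficiently, or against adversarial contexts.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

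S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

Anonymous. Improved rate for Locally Differentially Private Linear Bandits. Manuscript under double-blind review.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

F. Chen, J. Li, A. Rakhlin, and D. Simchi-Levi. Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115, 2025.

F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4), 2014.

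*Efficient Randomized Sampling for Linear Bandits with Optimal Minimax Regret.* Preprint, arXiv:2612.40460.

Y. Han, Z. Liang, Y. Wang, and J. Zhang. Generalized linear bandits with local differential privacy. *NeurIPS*, 2021.

D. R. Lewis. Ellipsoids defined by Banach ideal norms. *Mathematika*, 26, 1979.

J. Li, D. Simchi-Levi, and Y. Wang. On the optimal regret of locally private linear contextual bandit. arXiv:2404.09413, 2024.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47(3), 2022.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6), 1981.

A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

K. Zheng, T. Cai, W. Huang, Z. Li, and L. Wang. Locally differentially private (contextual) bandits learning. *NeurIPS*, 2020.

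X. Zhou. A simple weighted regression for private linear contextual bandits. arXiv:2612.04644, 2026.
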